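# The Computational Price of Optimistic Rates in List Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimistic guarantee against the best $r$-tuple of hypotheses [LHJG26] comes from a search over tuples. That search contains maximum coverage, which is NP-hard to approximate beyond $1-1/e$. We ask what an $r$-list learner can achieve if it can optimize only over single hypotheses. For classes of size $e^d$ and oracle list risk $L$, the optimal excess risk with polynomially many calls to an empirical risk minimizer is
$$\widetilde\Theta\left(\min\left\{\sqrt{\frac{rd}{n}},\ \ r\sqrt{\frac{Ld}{n}}+\frac{r^2d}{n}\right\}\right).$$
The coverage barrier therefore disappears, with no increase in list size and no loss in the worst-case rate beyond logarithms. At small risk, however, efficiency costs a factor $r$ in samples. The upper bound rounds a linear relaxation separately at each test point. The lower bound is unconditional and survives exponentially many oracle calls. A statistical query bound exhibits a polynomial gap for an explicit class as well. The same expression is also the information-theoretic rate against a stronger benchmark, the best fractional tuple, for which we determine the roles of the Natarajan and DS dimensions.

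## 1 Introduction

A predictor that may return $r$ labels should be measured against $r$ hypotheses working together. Li, Han, Jiang and Gao [LHJG26, Theorem 5.1] prove an optimistic rate for this benchmark. Let $L_r^\star$ be the miss probability of the best $r$-tuple from a class $\mathcal H$ of Natarajan dimension $d_{\rm N}$ and DS dimension $d_{\rm DS}$. Their learner has excess risk $\widetilde O(\sqrt{L_r^\star rd_{\rm N}/n}+rd_{\rm DS}/n)$. For a class of size $e^d$, empirical risk minimization (ERM) over tuples gives the same shape,
$$\sqrt{L_r^\star\Gamma}+\Gamma,\qquad \Gamma=rd/n. \tag{1.1}$$

Both learners optimize over $\mathcal H^r$, and this can be hard when $\mathcal H$ itself is easy. If the class is given as a table, one scan finds the best hypothesis, whereas finding the best tuple is the maximum coverage problem. Does the ability to fit one hypothesis suffice to compete with $r$ of them, and if so, at what rate?

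**Why selecting a tuple fails.** Greedy selection guarantees a $1-1/e$ fraction of the optimal coverage [NWF78]. Improving this constant is NP-hard even when some tuple covers everything [Fei98], so efficient selection leaves a constant excess risk. Boosting avoids selection when $L_r^\star=0$. Some hypothesis then has accuracy $1/r$ under every reweighting, and [BDMM23] converts accuracy $1/(r+1)+\sigma$ into an $r$-list. Their bound carries the factor $\sigma^{-2}\ge r^4$, and their weak learning condition can fail once $L_r^\star>0$.

**The result.** Put
$$\mathsf R(L,\Gamma)=\min\left\{\sqrt\Gamma,\ \sqrt{rL\Gamma}+r\Gamma\right\}. \tag{1.2}$$
Theorem 3.1 gives a deterministic learner that makes at most $n^2$ single-hypothesis ERM calls and has risk $L_r^\star+\widetilde O(\mathsf R(L_r^\star,rd/n))$. Theorem 4.1 shows that $e^{d/4}$ calls cannot do better. For excess risk $\varepsilon$, the sample sizes are
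$$\widetilde\Theta\Big(\frac{rd}{\varepsilon^2}\min\{1,\,r(L_r^\star+\varepsilon)\}\Big)\ \text{ with an ERM oracle},\qquad O\Big(\frac{rd}{\varepsilon^2}(L_r^\star+\varepsilon)\Big)\ \text{ with tuple search}.$$
An oracle-efficient learner thus gains nothing from a good comparator until its risk falls below $1/r$.

*Table 1. Excess risk for classes of size $e^d$, with $\Gamma=rd/n$ and logarithms suppressed.*

| Learner | Comparator | Scale | Upper bound | Lower bound |
|---|---|---|---|---|
| Tuple search | tuple | $\sqrt{L\Gamma}+\Gamma$ | [LHJG26] | |
| Efficient tuple selection | tuple | constant | [NWF78] | [Fei98] |
| Boosting, $L=0$ only | tuple | $r^3\Gamma$ | [BDMM23] | |
| **ERM oracle** | tuple | $\mathsf R(L,\Gamma)$ | **Theorem 3.1** | **Theorem 4.1** |
| **Unrestricted** | fractional tuple | $\mathsf R(L,\Gamma)$ | **Theorem 5.1** | **Theorem 5.3** |

**What is borrowed.** Our relaxation is the standard linear program for coverage; see [AS04]. Systematic sampling is due to Madow [Mad49] and was used to select subsets of experts in [MSS22]. Sparsifying a vote by sampling is Maurey's method, as in [SFBL98], and our deviation inequality is a relative of the smooth-loss bounds of [SST10]. Our online update is a normalized form of Winnow [Lit88]. The anchors that fix the oracle risk exactly follow [LHJG26], and the statistical query argument follows [FGR+17].

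**What the paper adds.** The coverage program has an integrality gap when it is rounded to hypotheses. We use the fact that it has none when it is rounded to labels, one test point at a time. The dependence on $L$ needs a sharper rounding, which removes a fraction $a$ of an extra list slot at the cost of a factor $1/(1-a)$ in the error. The lower bounds show that the resulting factor $r$ is necessary.

**Further related work.** List learnability against single hypotheses was characterized in [CP23], with near-optimal rates in [Pab26]. List-valued comparators appear in [MSTY23, HMW24]. Efficient online selection of tuples with the factor $1-1/e$ is due to [SG08]. For $r=1$, see [MQZ26] for the sharp binary rate and [CEH+26] for the two-dimensional multiclass rate. Limits of optimization oracles in other learning models are proved in [HK16, DP26, Wu26]; [DP26] also hides a planted hypothesis from the oracle. Our gap resembles those for sparse principal components [BR13] and sparse regression [ZWJ14], and Theorem 5.3(a) is akin to the boosting lower bound of [LR22].

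**Organization.** Section 2 introduces the relaxation and its rounding. Sections 3 and 4 give the upper and lower bounds, Section 5 treats fractional comparators, and Section 6 discusses limitations. The appendices contain the remaining proofs.

## 2 Setting and proof architecture

**Notation.** Logarithms are natural, $t_+=\max\{t,0\}$, and $C,c>0$ are universal constants that may change between occurrences. We adopt the usual measurability conventions for infinite classes.

### 2.1 Tuples and mixtures

Let $\mathcal H\subseteq[K]^{\mathcal X}$ and $(X,Y)\sim\mathcal D$. An *$r$-list* $\lambda$ assigns at most $r$ labels to each point, and $\operatorname{err}(\lambda)=\mathbb P(Y\notin\lambda(X))$. The oracle list risk is
$$L_r^\star=\inf_{h_1,\dots,h_r\in\mathcal H}\mathbb P\big(Y\notin\{h_1(X),\dots,h_r(X)\}\big).$$

An *ERM oracle* takes observations $(x_i,y_i)$ with weights $v_i\ge0$ and returns an $h\in\mathcal H$ maximizing $\sum_iv_i\mathbf 1\{h(x_i)=y_i\}$. The *Graph dimension* $d_{\rm G}$ is the VC dimension of the sets $\{(x,y):h(x)=y\}$. It satisfies $d_{\rm G}\le\log_2|\mathcal H|$ and $d_{\rm G}=O(d_{\rm N}\log K)$ [BCHL95].

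A *mixture* $\pi$ is a finitely supported distribution on $\mathcal H$. We think of $r\pi$ as a fractional tuple. Define its vote, its fractional risk, and the optimal fractional risk by
$$p_\pi(x,y)=\pi\{h:h(x)=y\},\qquad F(\pi)=\mathbb E\,(1-rp_\pi(X,Y))_+,\qquad L_r^\circ=\inf_\pi F(\pi).$$
Write $\widehat F$ for the empirical version of $F$. If $\pi$ is uniform on a tuple, then $rp_\pi$ counts the correct components, so $F(\pi)$ is the risk of that tuple. Hence
$$L_r^\circ\le L_r^\star .$$

### 2.2 Rounding at the test point

**Lemma 2.1 (Rounding with fractional slack).** *Let $p$ be a probability vector on $[K]$ and $a\in[0,1)$. There are explicit sets $\lambda_{a,u}(p)$ of at most $r$ labels, indexed by $u\in[0,1)$, such that for uniform $u$ and every $y$,*
$$\mathbb P_u\big(y\notin\lambda_{a,u}(p)\big)\le\frac{(1-(r+a)p_y)_+}{1-a}. \tag{2.1}$$
*If $u$ is uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$, the bound holds with $1/n$ added.*

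*Proof.* Let $q_y$ be $((r+a)p_y-a)/(1-a)$, clipped to $[0,1]$. Then $1-q_y$ is at most the right side of (2.1). We claim that $\sum_yq_y\le r$. This is clear if at most $r$ of the $q_y$ are positive. If $k\ge r+1$ are positive, their sum is at most $(r+a-ka)/(1-a)\le r$.

Starting at $0$, lay down consecutive half-open intervals of lengths $q_y$. List the labels whose interval meets $u+\mathbb Z$. All intervals lie in $[0,r)$, so at most $r$ labels are listed. Label $y$ is listed with probability $q_y$, and for at least $\lfloor nq_y\rfloor$ of the grid values of $u$. ∎

At $a=0$, the lemma turns any mixture into a random $r$-list of expected risk at most $F(\pi)$. Since $F$ is convex, this already removes the coverage barrier.

Positive $a$ serves a statistical purpose. A learned vote may fall slightly short of $1/r$ on almost every test point, and rounding at $a=0$ pays for all these shortfalls. Rounding at $a>0$ forgives a relative shortfall of about $a/r$, and inflates the remaining error by about $1+a$. Balancing the two effects gives (1.2).

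## 3 The upper bound and its modules

**Theorem 3.1 (Oracle-efficient list learning).** *Let $d=\max\{1,d_{\rm G}\}<\infty$, $n\ge2$, $\delta\in(0,1)$, and*
$$\Gamma_n=\frac{rd\log^4(en)+\log(1/\delta)}{n}.$$
*For every $\mathcal D$, with probability at least $1-\delta$, Algorithm 1 returns an $r$-list with*
$$\operatorname{err}(\widehat\lambda)\le L_r^\circ+C\,\mathsf R(L_r^\circ,\Gamma_n)\le L_r^\star+C\,\mathsf R(L_r^\star,\Gamma_n).$$
*It makes at most $n^2$ ERM calls, and $\operatorname{poly}(n,r)$ arithmetic operations and hypothesis evaluations. It does not use $d$, $\delta$, or the oracle risk.*

In particular, the learner runs in polynomial time for any class given as a table.

### 3.1 The learner

**Algorithm 1.**

1. Split the sample into $S_1=((x_i,y_i))_{i\le m}$, where $m=\lceil n/2\rceil$, and the remainder $S_2$. Set $v^1=0\in\mathbb R^m$.
2. For $t=1,\dots,m^2$, call ERM on $S_1$ with weights $v^t$ to get $h_t$. Put $g_i^t=1-r\mathbf 1\{h_t(x_i)=y_i\}$, and let $v_i^{t+1}$ be $v_i^t+g_i^t/(rm)$ clipped to $[0,1]$.
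3. Let $\widehat\pi$ be uniform on $h_1,\dots,h_{m^2}$. Form the candidates $x\mapsto\lambda_{a,u}(p_{\widehat\pi}(x,\cdot))$, where $a\in[0,\frac12]$ and $u\in[0,1)$ are multiples of $1/n$.
4. Return a candidate with the fewest misses on $S_2$.

Step 2 approximately solves the empirical relaxation. Lemma A.1 shows that
$$\widehat F(\widehat\pi)\le\inf_\pi\widehat F(\pi)+r/m. \tag{3.1}$$

### 3.2 A deviation inequality for mixtures

The fractional loss is $r$-Lipschitz in the vote, so contraction gives a deviation of order $r\sqrt{d/n}$. This is too large by a factor $\sqrt r$, even in the worst case. The next theorem recovers that factor, and replaces the square root by a linear term when a shortfall $\eta$ is forgiven.

**Theorem 3.2 (Shifted deviation inequality).** *Fix $\eta\in(0,1]$. With probability at least $1-\delta$ over $m$ observations, every mixture $\pi$ satisfies*
$$\mathbb E\,(1-\eta-rp_\pi(X,Y))_+\le\widehat F(\pi)+C\,\Gamma_m/\eta .$$

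**Outline of the proof.** Only votes below $1/r$ matter. They can be approximated within $\alpha/r$ by sampling about $r/\alpha^2$ hypotheses. We chain these approximations from below, so that each increment lives where the shifted loss is positive. On that set the unshifted loss is larger by $\eta$, and this surplus absorbs the fluctuation. Appendix A gives the details.

### 3.3 Assembling the bound

*Proof of Theorem 3.1.* Write $L=L_r^\circ$ and $\Gamma=\Gamma_n$. We may assume $\Gamma\le1$. We use four events, each with failure probability $\delta/4$.

Fix $\pi$ with $F(\pi)\le L+1/n$. Bernstein's inequality gives $\widehat F(\pi)\le L+C(\sqrt{L\Gamma}+\Gamma)$. By (3.1) and Theorem 3.2, for each of the two deterministic values of $\eta$ chosen below,
$$\mathbb E\,(1-\eta-rp_{\widehat\pi})_+\le L+C\big(\sqrt{L\Gamma}+\Gamma/\eta\big). \tag{3.2}$$

First take $\eta=\sqrt\Gamma$. Then $F(\widehat\pi)\le L+C\sqrt\Gamma$. By Lemma 2.1, some candidate with $a=0$ has risk at most $L+C\sqrt\Gamma$.

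Next let $a^*=\min\{\frac12,\sqrt{r\Gamma/L}\}$, with $a^*=\frac12$ if $L=0$. Since $a^*\ge1/n$, there is a grid value $a\in[a^*/2,a^*]$. Take $\eta=a/(r+a)\ge a/(2r)$. The right side of (2.1) equals
$$\frac{1+a/r}{1-a}\,(1-\eta-rp_y)_+\le(1+4a)(1-\eta-rp_y)_+ .$$
By (3.2), some candidate has risk at most
$$L+C\big(aL+\sqrt{L\Gamma}+r\Gamma/a\big)\le L+C\big(\sqrt{rL\Gamma}+r\Gamma\big).$$

The best candidate therefore has risk $L'\le L+C\mathsf R(L,\Gamma)$. Given $S_1$, there are at most $n^2$ fixed candidates. By Bernstein's inequality and a union bound, Step 4 returns one of risk at most $L'+C(\sqrt{L'\Gamma}+\Gamma)$. Both $\sqrt{L\Gamma}$ and $\Gamma$ are at most $\mathsf R(L,\Gamma)$, which proves the first inequality. The second follows from monotonicity in $L$. ∎

## 4 A matching lower bound

We allow a stronger oracle than ERM. On a finite domain, a call to a *$t$-oracle* specifies any strict total order on $t$-tuples of classifiers. The answer is the top element of $\mathcal H^t$, given by full tables of values. A $1$-oracle can optimize any weighted, constrained, or regularized objective over $\mathcal H$. One call to an $r$-oracle attains (1.1). The learner knows the domain and all numerical parameters, and accesses $\mathcal H$ only through the oracle. Its computation is otherwise unlimited.

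**Theorem 4.1 (Oracle lower bound at fixed risk).** *Let $1\le t\le(r+1)/2$, $d\ge Ct\log(2r)$, $n\ge rd$, and $L\in[0,\frac14]$. There is a finite domain $\mathcal X$ with the following property. For every randomized $r$-list learner making at most $e^{d/4}$ calls to a $t$-oracle, there are a class $\mathcal H\subseteq[2r]^{\mathcal X}$ with $|\mathcal H|\le e^d$ and a distribution with $L_r^\star=L$ exactly, such that*
$$\mathbb E\operatorname{err}(\widehat\lambda)-L\ \ge\ c\,\mathsf R\Big(L,\frac{rd}{tn}\Big).$$
*The best tuple is Bayes-optimal among all $r$-lists.*

At $t=1$ this matches Theorem 3.1 up to logarithms. At $L=0$ and large $n$ it reads $cr^2d/(tn)$, so attaining (1.1) requires an oracle for $\Omega(r)$ hypotheses at once.

**The hidden team.** The class consists of many random *teams* of $r$ hypotheses. At each hard point a team occupies $r$ distinct labels out of $K$, where $r<K\le2r$. A blind list misses with probability $b=1-r/K$, and one planted team misses with probability $b-\gamma$.

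A single planted hypothesis has advantage only $\gamma/r$. Each observation carries about $\gamma^2/r$ nats about it, and it needs about $d$ nats to stand out from the decoys. Until then the oracle is unlikely to return it. For $K=r+1$ all of this happens at risk at most $1/(r+1)$, which explains the threshold $1/r$.

**Explicit classes.** Theorem 4.1 does not constrain a learner that can read the whole class. For such learners we prove a bound in the statistical query model [FGR+17]. The oracle $\mathrm{VSTAT}(n)$ takes a $[0,1]$-valued function of $(X,Y)$ with mean $p$, and returns any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

**Theorem 4.2 (Statistical query lower bound).** *Let $s\ge4$ be an integer and $r\le n\le r^2/(16s^2)$. For some $K\le2r$, let $\mathcal H$ be the $r^4$ coordinate projections on $[K]^{r^4}$. For every randomized $r$-list learner making at most $r^s$ queries to $\mathrm{VSTAT}(n)$, there are a distribution with $L_r^\star=0$ and valid answers such that*
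$$\mathbb E\operatorname{err}(\widehat\lambda)\ge\frac1{64s}\sqrt{\frac rn}.$$

Tuple search has risk $O(r\log r/n)$ on this class. With polynomially many queries, the slow rate is unavoidable throughout $r\le n\lesssim r^2$, although a perfect tuple exists. Both theorems are proved in Appendix B.

## 5 Extension: optimistic rates against mixtures

Theorem 3.1 competes with $L_r^\circ$, which can be strictly smaller than $L_r^\star$. For this benchmark, (1.2) is optimal regardless of computation. We begin with an online bound that has no extra logarithms.

**Theorem 5.1 (Finite classes and experts).** *Let $d=\log|\mathcal H|$. For a sequence of $n$ observations, put $\Phi=\min_\pi\sum_t(1-rp_\pi(x_t,y_t))_+$. For each $\eta\in(0,1]$ and each $a\in(0,1)$ there are randomized online $r$-list predictors, using $\widetilde O(|\mathcal H|)$ operations per round, whose expected numbers of misses on every sequence are at most, respectively,*
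$$\Phi+\eta n+\frac{rd}{\eta}\qquad\text{and}\qquad\frac{\Phi+r^2d/a}{1-a}. \tag{5.1}$$
*For iid data and a given $L\ge L_r^\circ$, they yield an $r$-list with expected risk at most $L_r^\circ+C\,\mathsf R(L,rd/n)$.*

In particular, regret $2\sqrt{rn\log M}$ against the best $r$ of $M$ experts is attainable in nearly linear time per round, with no approximation factor.

For general classes, recall that a *pseudo-cube* is a finite nonempty set of label vectors in which each vector has, in each coordinate, a neighbor differing only there. The dimension $d_{\rm DS}$ is the largest number of points on which the trace of $\mathcal H$ contains a pseudo-cube. The dimension $d_{\rm N}$ is defined likewise with products of two-element sets.

**Theorem 5.2 (Two dimensions).** *Let $1\le d_{\rm N}\le d_{\rm DS}<\infty$, $n\ge8$ and $L\in[0,1]$. There is an $r$-list learner, not necessarily efficient, such that whenever $L_r^\circ\le L$,*
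$$\mathbb E\operatorname{err}(\widehat\lambda)\le L_r^\circ+C\,\mathsf R\Big(L,\frac{rd_{\rm N}\log^3(en)}{n}\Big)+C\,\frac{rd_{\rm DS}\log^2(en)}{n}.$$

The additional factor $r$ thus falls on the Natarajan dimension alone. Each term is necessary up to logarithms, as the next theorem shows. For part (a), note that a class of size $e^d$ has $d_{\rm N}\le d_{\rm DS}\le d/\log2$.

**Theorem 5.3 (Information-theoretic lower bounds).**

*(a) Let $r\ge2$, $d\ge C\log(en)$, $n\ge rd$ and $L\in[0,\frac14]$. There is a class of size at most $e^d$ on which every $r$-list learner has $\mathbb E\operatorname{err}(\widehat\lambda)-L_r^\circ\ge c\,\mathsf R(L,rd/n)$ for some distribution with $L_r^\circ\le L$.*

*(b) For all $r,D\ge1$ there is a class with $d_{\rm N}=1$ and $d_{\rm DS}=D$ on which every $r$-list learner has $\mathbb E\operatorname{err}(\widehat\lambda)\ge\frac18\min\{1,rD/n\}$ for some distribution with $L_r^\star=0$.*

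In the range of part (a), Theorems 5.1 and 5.3 match up to universal constants. The proofs are in Appendix C.

## 6 Discussion

**What the oracle cannot exploit.** Theorems 4.1 and 5.3(a) give the same rate. For a learner confined to single-hypothesis optimization, competing with tuples is as hard as competing with all mixtures. The faster rate (1.1) uses the integrality of the comparator, and such a learner cannot take advantage of it.

**Limitations.** The efficient bound uses the Graph dimension, and its logarithms are not optimized. The computational lower bounds concern optimization oracles and statistical queries. They do not establish hardness for all polynomial-time algorithms.

**Open questions.**

1. For explicit classes and $n\gg r^2$, can a polynomial-time learner improve on (1.2)?
2. Does the gap in Theorem 4.2 follow from a standard average-case assumption?

## References

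[AS04] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[BCD+22] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

[BCHL95] S. Ben-David, N. Cesa-Bianchi, D. Haussler, P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 1995.

[BDMM23] N. Brukhim, A. Daniely, Y. Mansour, S. Moran. Multiclass boosting: simple and intuitive weak learning criteria. *NeurIPS*, 2023.

[BR13] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[CEH+26] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. *STOC*, 2026.

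[CP23] M. Charikar, C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.

[DP26] S. Dughmi, A. F. Pour. Relatively smart II: tractable or semi-supervised instance-optimal learning. arXiv:2609.10886.

[Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 1998.

[FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.

[HK16] E. Hazan, T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

[HMW24] S. Hanneke, S. Moran, T. Waknine. List sample compression and uniform convergence. *COLT*, 2024.

[LHJG26] X. Li, A. Han, J. Jiang, J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[LR22] K. G. Larsen, M. Ritzert. Optimal weak to strong learning. *NeurIPS*, 2022.

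[Mad49] W. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.

[MQZ26] M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363.

[MSS22] S. Mukhopadhyay, S. Sahoo, A. Sinha. $k$-experts: online policies and fundamental limits. *AISTATS*, 2022.

[MSTY23] S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. *COLT*, 2023.

[NWF78] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions, I. *Math. Program.*, 1978.

[Pab26] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

[SFBL98] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.

[SG08] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

[SST10] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

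[Wu26] C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[ZWJ14] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

## A Proofs for the upper bound

### A.1 Solving the relaxation

**Lemma A.1.** *Algorithm 1 satisfies (3.1).*

*Proof.* We use the usual analysis of online gradient ascent [Zin03]. Let $\beta=1/(rm)$ and $T=m^2$. Since $|g_i^t|\le r$, every $v\in[0,1]$ satisfies
$$(v_i^{t+1}-v)^2\le(v_i^t-v)^2+2\beta g_i^t(v_i^t-v)+\beta^2r^2 .$$
Summing over $t$ gives $\sum_tg_i^t(v-v_i^t)\le1/(2\beta)+\beta Tr^2/2=rm$. Divide by $T$ and maximize over $v$ to obtain
$$(1-rp_{\widehat\pi}(x_i,y_i))_+\le\frac1T\sum_tv_i^tg_i^t+\frac rm .$$
For every $t$ and every mixture $\pi$, the choice of $h_t$ gives
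$$\sum_iv_i^tg_i^t\le\sum_iv_i^t(1-rp_\pi(x_i,y_i))\le m\widehat F(\pi).$$
Averaging the previous display over $i$ finishes the proof. ∎

### A.2 Proof of Theorem 3.2

Let $P$ and $\widehat P$ be the population and empirical measures, and put $Q=P+\widehat P$ and $\Gamma=\Gamma_m$. We use the relative deviation inequalities of Vapnik and Chervonenkis [BBL05, Theorem 5.1]. If a family of sets has at most $N$ traces on any $2m$ points, then with probability at least $1-\delta$ every member $A$ satisfies
$$|PA-\widehat PA|\le2\sqrt{Q(A)\log(8N/\delta)/m}. \tag{A.1}$$
We may assume $\eta\ge8/m$, since otherwise the claim is trivial. Let $J=\lceil\log_2m\rceil$, $\alpha_j=2^{-j}$, and $T_j=\lceil3r\alpha_j^{-2}\log(4m^2)\rceil$.

*Sparsification.* Fix a sample and a mixture $\pi$, and put $w=\min\{1,rp_\pi\}$. Draw $T_j$ hypotheses independently from $\pi$. Let $\pi_j$ be their empirical distribution and $w_j=\min\{1,rp_{\pi_j}\}$.

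At a pair $(x,y)$ with $rp_\pi\le1$, the number of correct draws is binomial with mean at most $T_j/r$. Bernstein's inequality gives
$$\Pr(|w_j-w|>\alpha_j)\le2e^{-\alpha_j^2T_j/(3r)}\le1/(2m^2).$$
If $rp_\pi>1$, only downward deviations matter, and the same bound follows by stochastic domination.

Since $Q$ has total mass $2$, we can fix the draws so that $Q\{|w_j-w|>\alpha_j\}\le m^{-2}$ for $j=1,\dots,J$. Let $E$ be the union of these exceptional sets. Then $Q(E)\le1/m$.

*The chain.* Put $f=(1-\eta-w)_+$, which is the shifted loss. Put $f_0=0$ and $f_j=(1-\eta-\alpha_j-w_j)_+$. Outside $E$ we have $f-2\alpha_j\le f_j\le f$ for $0\le j\le J$.

Let $\Delta_j$ be $f_j-f_{j-1}$ clipped to $[-4\alpha_j,4\alpha_j]$. The clipping has no effect outside $E$, and $\Delta_j$ vanishes outside $U=\{f>0\}\cup E$. The difference $|f-\sum_j\Delta_j|$ is at most $2/m$ outside $E$ and at most $5$ on $E$. Hence
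$$Q\Big|f-\sum_{j=1}^J\Delta_j\Big|\le9/m. \tag{A.2}$$

*One event for all mixtures.* Let $\mathcal A_j$ consist of the sets $\{\Delta_j>s\}$, $\{\Delta_j<s\}$ and $\{w_j<s\}$, over all real $s$ and all choices of the at most $2T_j$ hypotheses that define them. This family depends on neither $\pi$ nor the sample. By Sauer's lemma it has at most $3(2m+1)^{2dT_j+1}$ traces on $2m$ points.

Apply (A.1) to $\mathcal A_j$ with failure probability $\delta2^{-j}$. With probability at least $1-\delta$, for all $j$ and all $A\in\mathcal A_j$,
$$|PA-\widehat PA|\le2\sqrt{Q(A)V_j},\qquad V_j=\frac{Crd\,\alpha_j^{-2}\log^2(em)+\log(1/\delta)}{m}. \tag{A.3}$$
Note that $V_j\le C\Gamma/\alpha_j^2$ and $\sum_j\alpha_j\sqrt{V_j}\le C\sqrt\Gamma$. We work on this event from now on.

Write $\Delta_j=\int_0^{4\alpha_j}(\mathbf 1\{\Delta_j>s\}-\mathbf 1\{\Delta_j<-s\})\,ds$. All these level sets lie in $U$. So (A.2) and (A.3) give
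$$(P-\widehat P)f\le16\sum_j\alpha_j\sqrt{Q(U)V_j}+\frac9m\le C\sqrt{Q(U)\Gamma}+\frac9m. \tag{A.4}$$

*The support.* Choose $j$ with $\eta/8<\alpha_j\le\eta/4$. Put $A=\{w_j<1-3\eta/4\}$ and $W=\{w<1-\eta/2\}$. Outside $E$ we have $\{f>0\}\subseteq A\subseteq W$. By (A.3),
$$Q(A)\le2\widehat PA+Q(A)/2+2V_j .$$
Therefore $Q(U)\le4\widehat PW+C\Gamma/\eta^2$. Substituting in (A.4),
$$(P-\widehat P)f\le C\sqrt{\Gamma\,\widehat PW}+C\Gamma/\eta\le\frac\eta2\widehat PW+C\Gamma/\eta .$$
Finally, $f+\frac\eta2\mathbf 1_W\le1-w$ pointwise, and $\widehat P(1-w)=\widehat F(\pi)$. ∎

## B Proofs for the lower bounds

### B.1 Choosing the parameters

**Lemma B.1.** *For $\Gamma\in(0,1]$ and $L\ge0$ there are $K\in\{r+1,\dots,2r\}$, $\nu\in[\Gamma/2,1/2]$ and $\gamma\in[\sqrt\Gamma/2,\,b]$, where $b=1-r/K$, such that*
$$\nu(b-\gamma)\le L,\qquad\nu\gamma^2\le\Gamma,\qquad\nu\gamma\ge\mathsf R(L,\Gamma)/4 .$$

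*Proof.* Suppose first that $\sqrt\Gamma\ge1/(r+1)$. Take the largest $K\le2r$ with $b\le\sqrt\Gamma$. Consecutive values of $b$ differ by a factor of at most two, and the last is $1/2$. Hence $b\ge\sqrt\Gamma/2$, and $\gamma=b$, $\nu=1/2$ satisfy the claims.

Otherwise take $K=r+1$, so that $\Gamma<b^2$, and set
$$2\nu=\min\{1,\max\{L/b,\ \Gamma/b^2\}\},\qquad\gamma=\sqrt{\Gamma/(2\nu)} .$$
Then $\sqrt\Gamma\le\gamma\le b$ and $\nu\gamma^2=\Gamma/2$. If the maximum is $\Gamma/b^2$, then $\gamma=b$. If it is $L/b$, then $\nu b\le L$. Finally,
$$2\nu\gamma=\min\big\{\sqrt\Gamma,\ \max\{\sqrt{L\Gamma/b},\ \Gamma/b\}\big\}\ge\mathsf R(L,\Gamma)/2 .\qquad∎$$

We will also use that $\mathsf R(L,c\Gamma)\ge c\,\mathsf R(L,\Gamma)$ for $c\le1$.

### B.2 Proof of Theorem 4.1

*The class.* Take $K,\nu,\gamma$ from Lemma B.1 with $\Gamma=rd/(16tn)$. Let $N=16n^2$ and $\mathcal X=[N]\cup\{z_0,z_1\}$. Call the points of $[N]$ *hard*.

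Draw $M=\lfloor e^d/r\rfloor$ independent teams $(g_1,\dots,g_r)$. In each team, $g_j(z_0)=g_j(z_1)=j$. At each hard point $x$, independently, the map $j\mapsto g_j(x)$ is a uniform injection from $[r]$ to $[K]$. Let $\mathcal H$ be the union of the teams. Plant a uniformly chosen team $g^*$, and let $\mathcal H_0$ be the union of the others.

*The distribution.* Spread mass $\nu$ uniformly over the hard points. At each of them, every label of $g^*$ has probability $1/K+\gamma/r$. Every other label in $[K]$ has probability $1/K-\gamma/(K-r)\ge0$.

Put mass $2(L-\nu(b-\gamma))\le\frac12$ on $z_1$, with label uniform on $[2r]$. Put the remaining mass on $(z_0,1)$. At every point the planted team lists $r$ most probable labels. It is therefore Bayes-optimal, and its risk is exactly $L$.

*The oracle rarely reveals the team.* Let $q=e^{d/4}$. Run the learner on $\mathcal H$ and on $\mathcal H_0$, with the same sample and seed. Let $E$ be the event that the two sequences of oracle answers differ. We show that $\mathbb P(E)\le1/8$.

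Let $\mathbb P_0$ be the same experiment, except that the observed labels at hard points are independent and uniform on $[K]$. The run on $\mathcal H$ returns at most $qt$ functions. Mark one team containing each of them. Deleting an unmarked team changes no answer. Under $\mathbb P_0$ the planted index is independent of this run, so $\mathbb P_0(E)\le qt/M$.

For $I\subseteq[r]$ of size $t$, let $E_I$ be the event that the answers on $\mathcal H_0\cup\{g_j^*:j\in I\}$ differ from those on $\mathcal H_0$. If the runs on $\mathcal H$ and $\mathcal H_0$ agree, so does the run on any class between them. If they disagree, the first differing answer uses at most $t$ planted functions. Thus $E=\bigcup_IE_I$.

The event $E_I$ depends only on the sample, the seed, $\mathcal H_0$ and $g_I^*$. Let $G$ be the event that no hard point is sampled twice, so that $\mathbb P(G^c)\le1/32$. On $G$, the likelihood ratio of these variables with respect to $\mathbb P_0$ is
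$$\prod_{i:\,x_i\text{ hard}}K\,\mathbb P\big(y_i\mid g_I^*(x_i)\big).$$
The conditional probability is $1/K+\gamma/r$ on the $t$ labels of $g_I^*$, and $1/K-t\gamma/(r(K-t))$ on the others. Since $t\le K/2$ and $K\le2r$, each factor has second moment
$$1+\frac{K^2t\gamma^2}{r^2(K-t)}\le1+\frac{4t\gamma^2}r .$$
The product therefore has second moment at most $(1+4\nu t\gamma^2/r)^n\le e^{d/4}$. By Cauchy–Schwarz,
$$\mathbb P(E)\le\frac1{32}+r^t\sqrt{e^{d/4}qt/M}\le\frac1{32}+r^t\sqrt{2rt}\,e^{-d/4}\le\frac18,$$
where the last step uses $d\ge Ct\log(2r)$.

*Without the team, prediction is blind.* Let $\lambda_0$ be the output on $\mathcal H_0$. At each hard point, replace its list by an $r$-subset of $[K]$ containing $\lambda_0(x)\cap[K]$. This cannot increase the risk. Let $Z$ be the contribution of the hard points to the excess risk of the modified list.

At a hard point the modified list omits at most $K-r$ planted labels, and each omission costs $\gamma/r+\gamma/(K-r)$. Hence $0\le Z\le2\nu\gamma$. At an unsampled hard point the planted labels are independent of $\lambda_0$, so the expected conditional excess there is $\gamma$. Thus $\mathbb EZ\ge(1-n/N)\nu\gamma\ge\frac{15}{16}\nu\gamma$.

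The learner's actual excess risk is always nonnegative, and it is at least $Z$ outside $E$. Its expectation is therefore at least $\mathbb EZ-2\nu\gamma\,\mathbb P(E)\ge\nu\gamma/2$. Some choice of teams and planted index attains this average, and Lemma B.1 concludes the proof. ∎

### B.3 Proof of Theorem 4.2

The hypotheses imply $r\ge16s^2\ge256$. Put $M=r^4$, $\Delta=\lfloor r^{3/2}/(4s\sqrt n)\rfloor$ and $K=r+1+\Delta\le2r$. Let $P_0$ be uniform on $[K]^M\times[K]$.

For an $r$-set $B\subseteq[M]$, let $P_B$ be $P_0$ conditioned on exactly one $i\in B$ having $x_i=y$. The tuple $B$ has risk zero under $P_B$. Let $\varphi_B=dP_B/dP_0$.

*Correlations.* Under $P_0$ the indicators $\mathbf 1\{x_i=y\}$ are independent with mean $1/K$. Suppose $|B\cap B'|=j$. Under either planted law, the $j$ shared indicators are all zero with probability $1-j/r$, and equal any given unit vector with probability $1/r$. Conditioning on them gives
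$$\mathbb E_0\,\varphi_B\varphi_{B'}=\Big(1-\frac1K\Big)^{-j}\Big[\Big(1-\frac jr\Big)^2+\frac{j(K-1)}{r^2}\Big].$$
The logarithm of this quantity is at most
$$j\Big(\frac1{K-1}-\frac2r+\frac{K-1}{r^2}\Big)+\frac{j^2}{r^2}=\frac{j\Delta^2}{r^2(K-1)}+\frac{j^2}{r^2}.$$
This is at most $1/(8n)$ for $j\le s$, and at most $2j$ always. So $\chi(B,B')=\mathbb E_0\varphi_B\varphi_{B'}-1$ is at most $1/(4n)$ for $j\le s$, and at most $e^{2j}$ always.

For fixed $B$ and uniform $B'$, the overlap is at least $j$ with probability at most $(r^2/M)^j=r^{-2j}$. Hence, for any family $\mathcal B$ containing a fraction $\beta>0$ of the $r$-sets,
$$\mathbb E_{B,B'\in\mathcal B}\,\chi(B,B')\le\frac1{4n}+\frac{2(e/r)^{2s}}\beta . \tag{B.1}$$

*One query.* Let a query have mean $p$ and variance $\sigma^2$ under $P_0$, and mean $p_B$ under $P_B$. Call $B$ *bad* if $p$ is not a valid answer under $P_B$. In that case $\sigma>0$, and
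$$\sigma^2\le p(1-p)\le p_B(1-p_B)+|p_B-p|\le2n(p_B-p)^2 .$$
Let $\mathcal B$ be the family of bad sets for which $p_B-p$ has a given sign. If it is nonempty, Cauchy–Schwarz gives
$$\frac{\sigma^2}{2n}\le\big(\mathbb E_{B\in\mathcal B}(p_B-p)\big)^2\le\sigma^2\,\mathbb E_{B,B'\in\mathcal B}\,\chi(B,B').$$
By (B.1), $\beta\le8n(e/r)^{2s}\le r^{2-3s/2}/32\le r^{-s}/32$.

*The learner.* Fix its seed and answer every query by its mean under $P_0$. Treat the miss indicator of its output as one more query. For at least half of the sets $B$, none of these at most $r^s+1$ queries makes $B$ bad.

The last query has mean $p\ge1-r/K\ge\sqrt{r/n}/(8s)\ge2/n$ under $P_0$. If this answer is valid, then $p\le2p_B+1/n$, so $p_B\ge p/4$. Now let the oracle return the $P_0$-mean whenever it is valid, and the true mean otherwise. Averaging over $B$ and the seed proves the theorem. ∎

## C Proofs for the mixture extension

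### C.1 Proof of Theorem 5.1

Start with $\pi_1$ uniform on $\mathcal H$. In round $t$, predict by applying Lemma 2.1 to the vote of $\pi_t$, with a fresh uniform $u$. Let $p_t=p_{\pi_t}(x_t,y_t)$. If $(1+\eta)rp_t<1$, multiply the weights of the correct hypotheses by $e^\eta$ and renormalize. Otherwise leave the weights unchanged.

Fix a mixture $\pi$ and put $p_t^*=p_\pi(x_t,y_t)$. In a round with an update, $e^\eta-1\le\eta(1+\eta)$ gives
$$\begin{aligned}\mathrm{KL}(\pi\|\pi_t)-\mathrm{KL}(\pi\|\pi_{t+1})&=\eta p_t^*-\log\big(1+(e^\eta-1)p_t\big)\\&\ge\frac\eta r\Big[(1-(1+\eta)rp_t)_+-(1-rp_t^*)_+\Big].\end{aligned}$$
In any other round the left side is zero and the bracket is nonpositive, so the inequality still holds. Since $\mathrm{KL}(\pi\|\pi_1)\le d$, summing gives
$$\sum_t(1-(1+\eta)rp_t)_+\le\Phi+rd/\eta .$$

Rounding with $a=0$ misses with probability at most $(1-rp_t)_+\le(1-(1+\eta)rp_t)_++\eta$. This gives the first bound in (5.1). Rounding with $a>0$ and $\eta=a/r$ gives the second.

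For iid data, output the predictor of a uniformly random round, and note that $\mathbb E\Phi\le nL_r^\circ$. Put $\Gamma=rd/n$, which we may assume lies in $(0,1]$. Use the first bound with $\eta=\sqrt\Gamma$, or the second with $a=\min\{\frac12,\sqrt{r\Gamma/L}\}$, according to which branch of (1.2) is smaller. ∎

### C.2 Proof of Theorem 5.2

Use four blocks of size $m=\lfloor n/4\rfloor$. We import two results.

* **Menu** ([CEH+26, Theorems 3.2 and 3.4] with [Pab26], as assembled in [LHJG26, (2.9)]). Two blocks yield a map $\mu$ from points to sets of at most $m$ labels. For each fixed $h\in\mathcal H$ and each $\delta$, with probability at least $1-\delta$,
$$\mathbb P(h(X)=Y\notin\mu(X))\le C\,\frac{d_{\rm DS}\log^2(em)+\log(1/\delta)}m .$$
* **Compression** ([CEH+26, Proposition 3.6]; [LHJG26, Lemma A.5]). For a fixed such $\mu$, there is a deterministic compression scheme of size $k\le Cd_{\rm N}\log^2(em)$ on samples of size at most $m$. Under the loss $\mathbf 1\{f(x)\ne y,\ y\in\mu(x)\}$, its output has empirical loss no larger than that of any $h\in\mathcal H$.

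Build $\mu$ from the first two blocks. Let $\mathcal F$ be the set of reconstructions from ordered sequences of at most $k$ observations of the third block. Then $\log|\mathcal F|\le d':=(k+1)\log(m+1)\le Cd_{\rm N}\log^3(em)$.

For $h\in\mathcal H$, let $f_h\in\mathcal F$ be the output of the scheme on those observations of the third block where $h$ is correct. The set $\{(x,y):h(x)=y\in\mu(x),\ f_h(x)\ne y\}$ contains no observation of that block. If $k\le m/2$, a union bound over index sequences shows that its mass exceeds $u$ with probability at most $e^{d'-um/2}$. Its expected mass is then at most $Cd'/m$, and this bound is trivial if $k>m/2$. Adding the integrated menu bound,
$$\mathbb E\,\mathbb P\big(h(X)=Y\ne f_h(X)\big)\le\xi:=C\,\frac{d'+d_{\rm DS}\log^2(em)}m .$$

Fix a mixture $\pi$, and let $\pi'$ be its image under $h\mapsto f_h$. Pointwise,
$$p_{\pi'}(x,y)\ge p_\pi(x,y)-\sum_h\pi(h)\mathbf 1\{h(x)=y\ne f_h(x)\},$$
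so $\mathbb EF(\pi')\le F(\pi)+r\xi$.

Run the predictor of Theorem 5.1 on $\mathcal F$ and the fourth block. Then $\mathbb E\Phi\le m(L_r^\circ+r\xi)$. The bounds (5.1) are affine in $\Phi$, so we may take expectations and tune as in Section C.1 with $\Gamma=rd'/m$. The expected risk is at most $L_r^\circ+C\mathsf R(L,\Gamma)+2r\xi$. If $\Gamma\le1$, then $\Gamma\le\mathsf R(L,\Gamma)$ absorbs the first part of $r\xi$. If $\Gamma>1$, the theorem is trivial. ∎

### C.3 Proof of Theorem 5.3

**(a)** Take $K,\nu,\gamma$ from Lemma B.1 with $\Gamma=rd/(384n)$. Then $\gamma\ge c/\sqrt n$ and $\nu n\ge cd$. Let $k=\lceil e^{d/8}\rceil$ and $M=k^4\le e^d$. The class consists of the coordinate projections on $[K]^M$, each extended by the label $1$ at an anchor $z_0$.

Split $[M]$ into $k$ blocks of size $k^3$. Let $B$ contain one independent uniform index from each block. Define $P_B$ as follows. The label $Y$ is uniform on $[K]$, and the coordinates are independent given $Y$. Coordinates outside $B$ are uniform. A coordinate in $B$ equals $Y$ with probability $1/K+2\gamma/r\le5/6$, and is otherwise uniform on the remaining labels.

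For the uniform mixture $\pi$ on $B$, the variable $rp_\pi(X,Y)$ has mean $r/K+2\gamma$. By Chebyshev's inequality, the event $A=\{rp_\pi\ge r/K+\gamma\}$ fails with probability at most $\zeta=r^2/(4k\gamma^2)$. Put
$$\mathcal D_B=(1-\nu)\,\delta_{(z_0,1)}+\nu\,P_B(\cdot\mid A).$$
Then $L_r^\circ\le\nu(b-\gamma)\le L$.

Condition on which observations are off the anchor. Except with probability $e^{-\nu n/3}$, there are at most $2\nu n$ of them. Together with an off-anchor test point they make $\ell\le3\nu n$ draws. Replacing $P_B(\cdot\mid A)$ by $P_B$ in these draws costs at most $(n+1)\zeta$ in total variation.

Let $P_0$ be the uniform law and $\varphi_B=dP_B/dP_0$. Independence given $Y$ yields
$$\mathbb E_0\,\varphi_B\varphi_{B'}=(1+\kappa)^{|B\cap B'|},\qquad\kappa=\frac{4\gamma^2K^2}{r^2(K-1)}\le\frac{16\gamma^2}r .$$
Here $\kappa\ell\le48n\nu\gamma^2/r\le d/8$, so $e^{\kappa\ell}\le k$. For independent $B,B'$, the overlap is binomial with parameters $k$ and $k^{-3}$. Therefore
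$$1+\chi^2\big(\mathbb E_BP_B^\ell\,\big\|\,P_0^\ell\big)\le(1+k^{-3}e^{\kappa\ell})^k\le e^{1/k},$$
and the total variation distance is at most $k^{-1/2}$.

Under $P_0^\ell$, every learner misses the test label with probability at least $b$. Averaged over $B$, its actual miss probability off the anchor is thus at least
$$b-k^{-1/2}-(n+1)\zeta-e^{-\nu n/3}\ \ge\ b-\gamma/2,$$
because $d\ge C\log(en)$ and $r\le n$. For some $B$ the expected excess risk is at least $\nu\gamma/2$, and Lemma B.1 concludes.

**(b)** By [BCD+22] there is a pseudo-cube $V$ on $D$ points with Natarajan dimension one; see [LHJG26, Lemma 4.2]. Let $\mathcal H$ be the union of $r$ copies of $V$ on the same points, with disjoint label sets. Add an anchor at which all hypotheses agree. Then $d_{\rm DS}=D$. Adjacent vertices of a Natarajan square share a label, so such a square would lie within one copy. Hence $d_{\rm N}=1$.

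Draw $v^j$ uniformly from copy $j$, independently for $j\in[r]$. Put $\nu=\frac12\min\{1,rD/n\}$. Give each pair $(i,v_i^j)$ mass $\nu/(rD)$, and give the rest to the anchor with its common label. The tuple $(v^1,\dots,v^r)$ has risk zero. Each index $(i,j)$ is unobserved with probability at least $1/2$.

Given the sample, $v^j$ is uniform on the vertices that agree with its observed coordinates. If $(i,j)$ is unobserved, these vertices split into fibers in direction $i$. Each fiber has at least two elements, with distinct $i$th labels. So no label equals $v_i^j$ with conditional probability above $1/2$; this is the fiber lemma [LHJG26, Lemma 4.5].

Suppose $u_i$ copies are unobserved at point $i$. An $r$-list then contains, in conditional expectation, at most $r-u_i/2$ of the labels $v_i^1,\dots,v_i^r$. The expected risk is therefore at least
$$\frac{\nu}{rD}\sum_i\frac{\mathbb Eu_i}2\ge\frac\nu4,$$
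and some choice of $(v^1,\dots,v^r)$ attains this average. ∎
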